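# How State Budgets Limit Frozen Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation fixed before supervision can keep several groupings of the inputs available, but how much can it keep with only $M$ distinct outputs? We extend the row/column regression model of Anonymous (2026) to $K$ independent uniform groupings with $r$ groups each, and allow arbitrary encoders and readouts. For all sufficiently large $r$, every $K$, and every $M\le\min\{r^r,r^K\}$, we determine exactly the risk that no number of labels can remove. An optimal encoder keeps the most probable groupings whole and spends its spare states on one more. The range is asymptotically sharp: with at least $r+3$ equally likely groupings, an encoder built from Hamming balls beats this rule at $M=r^r+r^{\lceil5\sqrt r\rceil}$. The lower bound follows from a new sharp inequality for average Hamming distance. For large alphabet size $r$, it shows that subcubes uniquely solve the Ahlswede–Katona problem in every codimension up to $r$.

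## 1 Introduction

Labels cannot separate inputs that an encoder has merged. Anonymous (2026) quantifies this loss for a response that depends on either the row or the column of an input. A learner that selects one of these groupings before seeing labels has a positive risk floor, and a learner that keeps both has none. That lower bound covers two encoders, the row map and the column map.

Could a different encoder of the same size do better? It might keep part of each grouping, hash them together, or cluster inputs around the words of a code. With many candidate groupings, it might keep a little information about all of them.

Consider a simple rule for a budget between $r^s$ and $r^{s+1}$ states. Keep $s$ groupings exactly, and use the remaining states to split cells by one further grouping. We call this the *staircase encoder*. It looks wasteful: half the bits of the further grouping recover only a fraction $1/(\sqrt r+1)$ of its variance. Nevertheless, for large $r$, no encoder beats it within the first $r^r$ states, however many candidates there are.

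We prove three results. Theorem 1 gives the exact risk floor in this range, under any side information about the true grouping. It also gives the floor in the original two-candidate model for every $r\ge2$ and $r\le M\le r^2$. Theorem 2 is the underlying inequality, with all equality cases. Theorem 3 constructs better encoders starting at $(1+o(1))r^r$ states.

## 2 Related Work

The task family, the comparison of commitment with retention, and the moment readout come from Anonymous (2026). That paper also evaluates a particular family of intermediate linear spaces. Gao (2026) finds regimes in which a shared tensor layout does asymptotically best by serving one task. We optimize exactly over all encoders with a given number of states.

Ahlswede & Katona (1977) asked which sets of a given size minimize average Hamming distance. In the binary cube, subcubes are optimal in codimension one (Althöfer & Sillke, 1992), two (Fu et al., 2001), and three (Fang & Huang, 2026). They can fail in codimension five (Ajjanagadde, 2020), and balls or spheres are asymptotically optimal at small densities (Ahlswede & Althöfer, 1994; Yu, 2025). Fu et al. (1999) give bounds over general alphabets. We know of no earlier result that proves subcubes optimal in unbounded codimension, uniformly in the dimension. We show that the largest such codimension grows linearly with the alphabet.

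Under a mutual-information objective, code-based quantizers can outperform binary coordinate projections (Chandar & Tchamkerten, 2014), already with eight bits (Mahdavifar & Beirami, 2026). Our construction also uses a code, and our lower bound locates the first such improvement for squared loss over large alphabets.

The proof borrows several tools. Halfspace structure and positive-part inequalities are used by Yu (2025) and Fang & Huang (2026). Entropy subadditivity is used as in Impagliazzo et al. (2014), and the first-passage argument follows Hoffmann-Jørgensen (1974). The new work is to classify the nearly extremal sets and compare them at the next order.

## 3 Method

### 3.1 Counting states instead of prescribing features

Let $r\ge2$, $q=r-1$, and $\Omega=\{0,\dots,q\}^K$, with uniform law $\mathbb P$. Each coordinate is a candidate grouping. The true grouping $g\in[K]$ and a context $Z$ have any known joint law. Independently of them, draw iid responses $\theta_u\sim\mathcal N(0,\tau^2)$ and iid uniform inputs. The target is $f(x)=\theta_{x_g}$. The first $m\ge1$ inputs receive labels with independent $\mathcal N(0,\sigma^2)$ noise.

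An *$M$-state learner* chooses a map $\phi:\Omega\to[M]$ using the context, the inputs, and private randomness. It then reads the labels and outputs any function $\widehat f$ of $\phi$. Let $R^*(M,m)$ be the infimum of $\mathbb E\|\widehat f-f\|_{L^2(\mathbb P)}^2$ over such learners.

Write
$$M=r^s(1+\lambda q),\qquad s\in\{0,\dots,K-1\},\quad 0\le\lambda\le1.$$
Let $\pi_{(1)}\ge\dots\ge\pi_{(K)}$ be the posterior probabilities of $g$ given $Z$, and put $c=\tau^2(1-1/r)$. The staircase encoder on the most probable groupings has risk floor
$$L(M)=c\,\mathbb E\Big[1-\sum_{k\le s}\pi_{(k)}-\lambda\pi_{(s+1)}\Big].\tag{1}$$

### 3.2 Which risks can a state budget reach?

**Theorem 1 (exact floor).** There is an absolute constant $r_0$ with the following property. Suppose that either $r\ge r_0$ and $s\le r-1$, or $r\ge2$ and $s=K-1$. Then
$$L(M)\le R^*(M,m)\le L(M)+\frac{(s+1)r(\tau^2+\sigma^2)}{m}.\tag{2}$$

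The first alternative covers every $M\le\min\{r^r,r^K\}$. The second covers the model of Anonymous (2026), where $K=2$. If $p_{\rm err}$ is the Bayes error of guessing $g$ from the contexts, then
$$L(M)=\tau^2p_{\rm err}\,(1-M/r^2),\qquad r\le M\le r^2.\tag{3}$$
That model is symmetric in the two groupings, so the same floor applies to its worst-direction risk.

At $M=r$, Eq. 3 shows that the floor $cp_{\rm err}$ of the row and column maps holds for every encoder of their size. In that paper's example, $r=4$, $\tau^2=1$, and $p_{\rm err}=1/2$, so $L(M)=(16-M)/32$. Its target risk of $0.1$ is attainable exactly when the encoder has at least 13 states for the 16 inputs.

### 3.3 A sharp inequality for one state

For nonempty $A\subseteq\Omega$, let $\bar d(A)$ be the mean Hamming distance between two independent uniform points of $A$. Put
$$w(A)=K-\frac rq\,\bar d(A).$$
A subcube of codimension $s$ has $w=s$. An *$s$-slab* fixes $s$ coordinates and possibly restricts one further coordinate to a nonempty set of symbols.

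**Theorem 2 (average distance).** For $r\ge r_0$, every $K$, every integer $0\le s\le r-1$, and every nonempty $A\subseteq\Omega$,
$$w(A)\le s+\frac1q\Big(\frac1{r^s\,\mathbb P(A)}-1\Big).\tag{4}$$
Equality holds if and only if $A$ is an $s$-slab.

The case $s=0$ is the classical Parseval bound. Applying Eq. 4 with $s-1$ in place of $s$ gives, for $r\ge r_0$ and $1\le s\le\min\{r,K\}$,
$$|A|=r^{K-s}\quad\Longrightarrow\quad\bar d(A)\ge(K-s)(1-1/r),\tag{5}$$
with equality only for subcubes. App. A derives Theorem 1, and App. B proves Theorem 2.

## 4 Constructions

**Theorem 3 (limits of the range).**

(a) For every $r\ge3$ and $K\ge r+3$, Eq. 4 fails at $s=r$.

(b) Let $r\ge100$, $K\ge r+3$, and $d=\lceil5\sqrt r\rceil$. Let $g$ be uniform and the context uninformative. Then $\lim_{m\to\infty}R^*(M,m)<L(M)$ whenever
$$r^r+r^d\le M\le r^{r+1}-r^{d+3}.$$

(c) For sufficiently large $r$, Eq. 5 fails whenever $s\ge3r$ and $K\ge s+12$.

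In the setting of (b), the first budget at which the staircase can be beaten is therefore $(1+o(1))r^r$. For large $r$, the largest codimension in which subcubes are optimal in every dimension lies in $[r,3r)$.

The encoder in (b) removes radius-one balls from a partition into subcubes and makes each ball a new state. It arranges the balls so that the holes they leave share a symbol, which makes the depleted subcubes informative as well. App. C gives the proofs.

## 5 Conclusion and Limitations

For large $r$ and independent uniform groupings, keeping whole groupings in order of probability minimizes the risk floor through $r^r$ states. With enough equally likely groupings, this stops being true almost immediately afterwards.

**Alphabet size.** We do not compute $r_0$ or decide whether Theorem 2 holds for all $r\ge3$.

**Beyond the threshold.** The gain in Theorem 3(b) is strict but small. We do not determine the optimal floor above $r^r$ states, except when $s=K-1$.

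**Scope.** The budget counts distinct encoder outputs, which differs from linear dimension. We do not claim that the $1/m$ term in Eq. 2 is sharp.

## A Risk and Geometry

### A.1 Centroids, slabs, and balls

Put $\xi_u=\sqrt{r/q}\,(e_u-\mathbf 1/r)$. These $r$ unit vectors sum to zero and have pairwise inner products $-1/q$. For $a$ in their span and uniform $u$, the variance of $\langle a,\xi_u\rangle$ is $\|a\|^2/q$.

Let $\xi(x)=(\xi_{x_1},\dots,\xi_{x_K})$, and let $\mu_A=(\mu_{A,k})_k$ be its mean on $A$. Then $w(A)=\|\mu_A\|^2$. If $P_k$ is the $k$th marginal of the uniform law on $A$, then
$$1-\|\mu_{A,k}\|^2=\frac rq\,(1-\|P_k\|^2).\tag{A1}$$

For fixed $s$, define
$$t=s-1/q,\qquad \nu=qr^s\,\mathbb P,\qquad \Phi(A)=\nu(A)\,(\|\mu_A\|^2-t),\qquad\Phi(\varnothing)=0.$$
Eq. 4 says that $\Phi(A)\le1$. A slab allowing $a$ symbols has $w=s+(r/a-1)/q$, so it has $\Phi=1$.

Suppose $B$ fixes $s+3-n$ coordinates and allows at most one nonzero symbol among $n$ others. Put $V=1+nq$. Then $\nu(B)=qV/r^3$, and the centroid on each of the $n$ coordinates is $(1-r/V)\xi_0$. Substituting $n=(V-1)/q$ gives
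$$\Phi(B)=1+\frac{(r-2)\big((n-r-2)q-1\big)-r^2/V}{r^3}.\tag{A2}$$

### A.2 Proof of Theorem 1

Eq. 4 holds under either hypothesis. Under the first it is Theorem 2. When $s=K-1$, it is equivalent to the immediate bound $\bar d(A)\ge1-1/|A|$.

*Lower bound.* Reveal $(g,\theta)$ after $\phi$ is chosen. On a cell $A$ of $\phi$, the best prediction is the mean of $f$. Its squared error has prior mean $\tau^2(1-\|P_g\|^2)=c(1-\|\mu_{A,g}\|^2)$. Define
$$\alpha_k=\sum_{A}\mathbb P(A)\|\mu_{A,k}\|^2\in[0,1].$$
Given everything used to choose $\phi$, the grouping has law $\pi$ and the responses independently have their prior law. The conditional risk is thus at least $c(1-\sum_k\pi_k\alpha_k)$. Summing Eq. 4 over at most $M$ cells, with weights $\mathbb P(A)$, gives $\sum_k\alpha_k\le s+\lambda$. Hence $\sum_k\pi_k\alpha_k\le\sum_{k\le s}\pi_{(k)}+\lambda\pi_{(s+1)}$.

*Upper bound.* Order the coordinates by posterior probability and start with the subcubes determined by the first $s$. Splitting one into $i$ slabs along coordinate $s+1$ adds $i-1$ states and raises $\alpha_{s+1}$ by $(i-1)/(qr^s)$. With $M$ states, $\alpha_{s+1}=\lambda$, so the projection error is $L(M)$.

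The functions $\mathbb P(x_k=u\mid\phi)$ with $k\le s+1$ span a space of dimension at most $(s+1)r$. This space contains $\mathbb E_{\mathbb P}[f\mid\phi]$ for every $(g,\theta)$. Take an orthonormal basis $(b_i)$ and, as in Anonymous (2026, App. B.2), estimate each coefficient by the sample mean of $Yb_i(X)$. These estimates are unbiased. Their expected total variance is at most
$$\frac1m\,\mathbb E\Big[Y^2\sum_i b_i(X)^2\Big]\le\frac{(s+1)r(\tau^2+\sigma^2)}m.\qquad\square$$

## B Proof of the Average-Distance Inequality

### B.1 An extremal counterexample

Suppose Theorem 2 fails along a sequence $r\to\infty$, with arbitrary $K$ and $s\le r-1$ depending on $r$. Slabs have $\Phi=1$, so we may choose a maximizer $A$ of $\Phi$ that is not a slab and has $\Phi(A)\ge1$. All asymptotic notation refers to this sequence, and we pass to subsequences freely.

Let $X$ be uniform on $A$, with marginals $P_k$. Relabel symbols so that $0$ is a mode of each marginal, and put $p_k=1-P_k(0)$. Write
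$$\mu=\mu_A,\qquad\gamma=\|\mu\|^2-t,\qquad G(x)=K-t-\|\xi(x)-\mu\|^2.$$
Then $\mathbb EG(X)=\gamma>0$ and $\nu(A)\ge1/\gamma$. For a nonnegative weight $F$ with total mass $\nu(F)>0$ and centroid $\mu_F$,
$$\int FG\,d\nu=\nu(F)\big(\|\mu_F\|^2-t-\|\mu_F-\mu\|^2\big).\tag{B1}$$
Consequently $\int G_+d\nu\le\Phi(\{G>0\})\le\Phi(A)=\int_AG\,d\nu$, and so
$$\Phi(A)=\int G_+\,d\nu,\qquad\{G>0\}\subseteq A\subseteq\{G\ge0\}.\tag{B2}$$

Call a pair $(k,u)$ an *atom*. If $P_k(u)<1$, deleting from $A$ the points with $x_k=u$ moves the centroid by at least $P_k(u)$. By (B1) and (B2), the remaining set has $\Phi\ge\nu(A)(1-P_k(u))P_k(u)^2$. Maximality gives, for every atom,
$$P_k(u)^2\,(1-P_k(u))\le\gamma.\tag{B3}$$

Apps. B.2 and B.3 approximate $G$ by a combinatorial score. Apps. B.4 and B.5 show that $A$ must resemble a slab. App. B.6 shows that it must then be one.

### B.2 Entropy leaves few intermediate marginals

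A *cutoff* is any sequence $\eta\to0$ with $\eta\ge(\log r)^{-1/2}$. Given a cutoff, set
$$H=\{k:p_k\le\eta\},\quad n=|H|,\quad y=n/r,\quad\Sigma=\{(k,u):k\notin H,\ P_k(u)>\eta\}.$$
Let $v_k(u)=P_k(u)$ on $\Sigma$ and $v_k(u)=0$ elsewhere. Define $D_k=P_k-e_0$ for $k\in H$, and $D_k=P_k-\mathbf 1/r-v_k$ otherwise. Every entry of $D$ has absolute value at most $\eta$.

**Lemma B1.** We have $\gamma=O(1)$. For every cutoff, $|\Sigma|=O(1/\eta)$, $\|D\|^2=O(\eta)$, and $y\le1+o(1)$.

*Proof.* Let $\psi(z)=\min\{|z|,r^{1/4}z^2\}$ and $H_0=\{k:p_k\le0.1\}$. With $\operatorname{Ent}$ denoting Shannon entropy in nats, put
$$\Delta_k=1-\operatorname{Ent}(P_k)/\log r-\|\mu_k\|^2.$$

Take $k\in H_0$ and $p=p_k$. Then $1-\|\mu_k\|^2\ge2p-2p^2$ and $\operatorname{Ent}(P_k)\le p\log(er/p)$. For $p\ge r^{-1/2}$, these give $\Delta_k\ge p(0.3-1/\log r)$. For smaller $p$, the inequality $p\log(e^2/(rp))\le e/r$ gives $\Delta_k\ge p/\log r-2p^2-1/r$. In both cases,
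$$\Delta_k\ge\psi(p_k)/20-1/r.$$

For $k\notin H_0$, write
$$\Delta_k=\sum_u\Big[\frac{\kappa(P_k(u))}{\log r}-\frac rq\Big(P_k(u)-\frac1r\Big)^2\Big],\qquad\kappa(z)=z\log(rz)-z+\frac1r.$$
On $[0,r^{-1/2}]$, we have $\kappa''\ge\sqrt r$, so $\kappa(z)\ge\sqrt r(z-1/r)^2/2$. On $[r^{-1/2},0.1]$, we have $\kappa(z)/\log r\ge(1/2-o(1))z$. On $[0.1,0.9]$, we have $\kappa(z)/\log r\ge(1-o(1))z$. Each summand is therefore at least $\psi(P_k(u)-1/r)/20$.

Set $\Psi=\sum_{k\in H_0}\psi(p_k)+\sum_{k\notin H_0}\sum_u\psi(P_k(u)-1/r)$. Subadditivity of entropy and $\mathbb P(A)\ge r^{-s-1}/\gamma$ give
$$\sum_k\Delta_k\le s+1+\log_r\gamma-(t+\gamma).$$
Also $|H_0|\le2\|\mu\|^2\le2(r+\gamma)$. Hence
$$\gamma+\Psi/20\le4+\log_r\gamma+2\gamma/r,$$
which bounds both $\gamma$ and $\Psi$.

An atom of $\Sigma$ outside $H_0$ contributes at least $\eta/2$ to $\Psi$. A coordinate in $H_0\setminus H$ contributes $p_k$ and has at most $2p_k/\eta$ atoms in $\Sigma$. Thus $|\Sigma|\le2\Psi/\eta$.

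For $|z|\le\eta$, we have $z^2\le\eta\psi(z)$. This controls $\|D_k\|^2\le2p_k^2$ on $H$, and also the entries outside $\Sigma$ in coordinates outside $H_0$. In a coordinate of $H_0\setminus H$, the entries outside $\Sigma$ have squared sum at most $\eta p_k+1/r\le2\eta p_k$. Entries on $\Sigma$ equal $-1/r$. Together these give $\|D\|^2=O(\eta)$.

Finally, (A1) gives $n(1-3\eta)\le\|\mu\|^2\le r+\gamma$. $\square$

### B.3 A combinatorial approximation of the score

Let $T(x)$ count the $k\in H$ with $x_k\ne0$. The *pattern* of $x$ is $I(x)=\{(k,u)\in\Sigma:x_k=u\}$. A subset of $\Sigma$ is *consistent* if it has at most one atom per coordinate. Define
$$h=n-s-2T+|I|,\qquad G_0=h-\|\mathbf 1_I-v\|^2,\qquad\delta=|G-G_0|.$$
Direct counting gives
$$\nu\{I=J,\ T=j\}\le r^{1-h}\,y^j/j!,\tag{B4}$$
where $h$ takes its value on this set. For consistent $J$ and $j\in\{0,1\}$, the two sides agree up to a factor $1+o(1)$.

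Call a sum of independent variables *small* if its summands are uniformly $o(1)$, their absolute means sum to $O(r^{-1/2})$, and their second moments sum to $O(1/r)$. The inequality $e^z\le1+z+z^2e^{|z|}$ shows that, for each fixed real $C$,
$$\mathbb E\,r^{CU}\le1+o(1)\tag{B5}$$
uniformly over subsums $U$ of a small sum.

**Lemma B2.** For every cutoff there are $\epsilon\to0$ and a set $\mathcal B$ with $\int_{\mathcal B}(1+|G|)\,d\nu\le r^{-5}$, such that every point outside $\mathcal B$ with $G\ge0$ or $h\ge0$ has $\delta\le\epsilon$.

*Proof.* Put $Q=\sum_{k\notin H}D_k(x_k)+\sum_{k\in H}(D_k(x_k)-D_k(0))$. Expanding the square in $G$ gives
$$G=n-s+\frac1q+\frac rq\Big(-2T+|I|-\|\mathbf 1_I-v\|^2+2Q-2\langle v,D\rangle-\|D\|^2\Big).$$
Thus $\delta\le o(1)+2T/q+3|Q|$.

The measure $\omega=r^{h-1}\nu$ has total mass at most $2^{|\Sigma|}e^y=r^{o(1)}$, by (B4). After normalization it is a product measure. A nonzero symbol in a coordinate of $H$ has probability at most $r^{-2}$. In any other coordinate, an atom outside $\Sigma$ has probability at most $1/r$.

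Under this law, the summands of $Q$ are bounded by $2\eta$, and their second moments sum to $O(1/r)$. Their absolute means are at most $p_k/r$ on $H$, at most $3/r$ on coordinates meeting $\Sigma$, and zero elsewhere. Since $\sum_Hp_k\le\sqrt n\,\|D\|$, the sum $Q$ is small. So are $T/q$ and $2T/q\pm3Q$. By (B5), $\int r^{C\delta}d\omega\le r^{o(1)}$ for each fixed $C>0$.

Take $\mathcal B=\{\delta>\epsilon,\ h+\delta\ge0\}$. On this set,
$$1+|G|\le1+(h+\delta)+|\Sigma|+2\delta\le r^{1+h+2\delta}.$$
The required integral is thus at most $r^{2-C\epsilon}\int r^{(C+2)\delta}d\omega$. For fixed $\epsilon$, choosing $C=8/\epsilon$ makes it eventually at most $r^{-5}$. The same holds if $\epsilon$ tends to zero slowly enough. Finally, $G\le h+\delta$, so either $G\ge0$ or $h\ge0$ implies $h+\delta\ge0$. $\square$

Outside $\mathcal B$, it follows that $h<0$ implies $G<0$. Eq. B4 also gives
$$\int_{\{h\ge i\}}(1+|G|)\,d\nu=O\big(4^{|\Sigma|}r^{1-i}\big),\qquad i=2,3.\tag{B6}$$
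Call a point of $A\setminus\mathcal B$ *regular* if $h\in\{0,1\}$. Since $\nu(A)$ is bounded below,
$$\mathbb E\big[(1+G(X))\,\mathbf 1\{X\text{ is not regular}\}\big]\le r^{-1+o(1)}.\tag{B7}$$
We may assume that $\gamma$ converges to a limit $\gamma_0$.

### B.4 The case $\gamma_0=0$

By (B3), some cutoff makes $\Sigma$ empty, so $G_0=h=n-s-2T$. If $n-s$ were odd, (B7) would give $\gamma\to1$. Thus $n=s+2j$, where $j\ge0$ is the value of $T$ at regular points. We show that $j=0$.

Suppose $j\ge1$. Put $\Lambda=\{T=j\}$, $A'=A\cap\Lambda$, $\beta=\nu(A')/\nu(\Lambda)$, and $z=q/r^2$. Eqs. B1, B6, and B7 give
$$\Phi(A)\le\Phi(A')+O(1/r),\qquad\nu(A')\ge(1-o(1))/\gamma\to\infty.\tag{B8}$$
The centroid of $\Lambda$ is $(1-jr/(nq))\xi_0$ on each coordinate of $H$ and zero elsewhere. Hence
$$\nu(\Lambda)=q\binom njz^j\le3r,\qquad\Phi(\Lambda)=\binom njz^j\Big(\frac{j^2}{nz}-2j+1\Big).\tag{B9}$$

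By symmetry, the covariance of $\xi$ on $\Lambda$ splits into three blocks:

- Coordinates outside $H$ have eigenvalue $1/q$.
- Contrasts among the nonzero symbols within coordinates of $H$ have eigenvalue $jr/(nq^2)$.
- The directions $\xi_0$ in $H$ have top eigenvalue $(r/q)^2j(n-j)/(n(n-1))$, from the covariance of a uniform $j$-subset.

The third value exceeds the second because $n\ge2j$. The top eigenvalue $\lambda_{\max}$ therefore satisfies
$$\nu(\Lambda)\lambda_{\max}\le\max\Big\{\binom njz^j,\ \binom{n-2}{j-1}z^{j-1}\Big\}\le1.$$
The last step uses $nz\le1+o(1)$ and, for $j\le2$, the bound $(s+2)z\le(r^2-1)/r^2$.

Cauchy–Schwarz, applied to the covariance of $\mathbf 1_{A'}$ with linear functions on $\Lambda$, gives $\beta\|\mu_{A'}-\mu_\Lambda\|^2\le(1-\beta)\lambda_{\max}$. Moreover, $\langle\mu_\Lambda,\xi\rangle$ is constant on $\Lambda$, so $\mu_{A'}-\mu_\Lambda$ is orthogonal to $\mu_\Lambda$. It follows that
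$$\Phi(A')\le\beta\,\Phi(\Lambda)+1-\beta.$$

For $j=1$, we have $\Phi(\Lambda)=1-nz$, so $\Phi(A')\le1-\nu(A')/q$. For $j\ge2$, put $b=nz\le1.02$. Then
$$\Phi(\Lambda)\le b^{j-1}\big(j^2-(2j-1)b\big)/j!\le3/4.$$
Indeed, the middle expression is at most $2/3$ for $j=2$, at most $0.72$ for $j=3$, and at most $1.02^{j-1}j/(j-1)!<0.71$ for $j\ge4$.

In all cases $\Phi(A')\le1-\nu(A')/(12r)$. By (B8), $\Phi(A)<1$ for large $r$, a contradiction. Hence $n=s$ and $\Sigma=\varnothing$.

### B.5 The case $\gamma_0>0$

**The dominant patterns.** Suppose a regular point has $h=0$ and pattern $J$. Then $\|\mathbf 1_J-v\|^2\le\epsilon$. A regular point with $h=1$ has a different pattern, by parity, and so has $G\le o(1)$. Regular points with $h=0$ also have $G\le o(1)$. This contradicts $\gamma_0>0$, so all regular points have $h=1$.

Their pattern $I$ then determines $T=j_I:=(n-s+|I|-1)/2$, and distances between their patterns are even. Let $\rho_I$ be the probability that $X$ is regular with pattern $I$. Since $v=\mathbb E\mathbf 1_{I(X)}$, Eq. B7 gives, for an independent copy $X'$,
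$$\gamma=1-\tfrac12\mathbb E|I(X)\triangle I(X')|+o(1)\le\sum_I\rho_I^2-\sum_{|I\triangle J|\ge4}\rho_I\rho_J+o(1).$$
By (B4), $\rho_I\le\gamma y^{j_I}/j_I!\le\bar\gamma:=\gamma\max\{1,y\}$. Therefore
$$\sum_I\rho_I(\bar\gamma-\rho_I)+\sum_{|I\triangle J|\ge4}\rho_I\rho_J=o(1),$$
and every term is nonnegative.

All but $o(1)$ of the probability thus lies on a family $\mathcal I$ of patterns with $\rho_I\to\gamma_0$. Its size is $\ell=1/\gamma_0$, and distinct members are at distance two. Each member has $j_I\in\{0,1\}$, and $y\to1$ if any $j_I=1$.

Entrywise, $v$ is within $o(1)$ of $\ell^{-1}\sum_{I\in\mathcal I}\mathbf 1_I$. Enlarge the cutoff so that it exceeds this error. This removes from $\Sigma$ the atoms belonging to all members or to none. At most $2\ell$ atoms remain, with probabilities bounded away from $0$ and $1$. Repeat the preceding argument with the new cutoff. We may then assume that $\Sigma$ is bounded and that each of its atoms lies in some but not all members of $\mathcal I$. It follows that
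$$G_0(x)=h(x)+1-\frac1\ell-\frac1\ell\sum_{J\in\mathcal I}|I(x)\triangle J|+o(1).\tag{B10}$$

**A comparison weight.** For $I\in\mathcal I$, let $B_I=\{x:I(x)\supseteq I,\ T(x)\le j_I\}$, and put $F=\sum_I\mathbf 1_{B_I}$. Each $\nu_I:=\nu(B_I)$ tends to one. By (B1),
$$\int FG\,d\nu\le\frac{\sum_{I,J}\nu_I\nu_J\big(\langle\mu_{B_I},\mu_{B_J}\rangle-t\big)}{\sum_I\nu_I}.\tag{B11}$$
The diagonal terms of the numerator are $\nu_I\Phi(B_I)$. If $j_I=0$, then $B_I$ is a slab and $\Phi(B_I)=1$. If $j_I=1$, then $n=s+3-|I|\le r+2-|I|$, so (A2) gives
$$\Phi(B_I)\le1-(r-2)(q|I|+1)/r^3.\tag{B12}$$

For $I\ne J$, let $\chi_{IJ}$ be one if $I\cup J$ is inconsistent and zero otherwise. We have $|I\cap J|=s-n+j_I+j_J$. With $V=1+nq$,
$$\begin{aligned}\langle\mu_{B_I},\mu_{B_J}\rangle-t&=n(1-r/V)^{j_I+j_J}+|I\cap J|-\chi_{IJ}/q-t\\&=\frac{1-\max\{j_I,j_J\}-\chi_{IJ}+o(1)}r.\end{aligned}\tag{B13}$$
Here we used that $nr/V=1+(1+o(1))/r$ and $nr^2/V^2=(1+o(1))/r$ when $y\to1$.

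For consistent $W\subseteq\Sigma$, let $a=a(W)$ count the members of $\mathcal I$ obtained by deleting one atom from $W$. Let $b=b(W)$ count the members with $j_I=1$ obtained by adding one atom. Sums over $W$ below are restricted to $a+b\ge1$. Three counts follow:

- Ordered pairs with equal $j$ and consistent union number $\sum_Wa(a-1)$, by taking $W=I\cup J$.
- Ordered pairs with $j_I=j_J=1$ number $\sum_Wb(b-1)$, by taking $W=I\cap J$.
- We have $\sum_{j_I=1}|I|=\sum_Wb$.

Pairs with $j_I\ne j_J$ are nested and contribute $o(1/r)$ in (B13). Eqs. B11–B13 now give
$$\int FG\,d\nu\le1+\frac1{\ell r}\sum_W\big[a(a-1)-b^2\big]+o(1/r).\tag{B14}$$

**The comparison error.** We next evaluate $\int(G_+-FG)\,d\nu$. The sets $\mathcal B$ and $\{h\ge3\}$ contribute $O(r^{-2})$, so consider the other points.

If $h=1$ and $I(x)\in\mathcal I$, then $F=1$ and $G>0$ by (B10). Every other point with $h\le1$ has $F=0$ and $G<0$. For $h\in\{0,1\}$, this holds because (B10) is at most $-1/\ell+o(1)$. The integrand thus vanishes when $h\le1$.

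Now take a point with $h=2$ and pattern $W$. Its distances to the members of $\mathcal I$ are odd, exactly $a+b$ of them equal one, and $F=a$. If $a+b=0$, then $F=0$ and $G<0$. Otherwise all remaining distances equal three, and (B10) gives $G=(2a+2b-1)/\ell+o(1)$. For each such $W$, these points have mass $(1+o(1))/r$ by (B4). Hence
$$\int(G_+-FG)\,d\nu=\frac1{\ell r}\sum_W(1-a)(2a+2b-1)+o(1/r).$$
Adding (B14) produces a sum of squares:
$$\Phi(A)\le1-\frac1{\ell r}\sum_W(a+b-1)^2+o(1/r).\tag{B15}$$
Since $\Phi(A)\ge1$, no $W$ has $a+b\ge2$.

**The surviving families.** Suppose $\ell\ge2$. Each of the following would give $a+b\ge2$:

- two members with $j=1$, at their intersection;
- two members with different $j$, at a set between them;
- two members with $j=0$ and consistent union, at that union.

So every $j_I=0$, and any two members differ only in the symbol at one coordinate. This coordinate is the same for all pairs, since otherwise two members would be at distance four. No atom is common to all members. Thus $\mathcal I$ consists of $\ell$ single atoms in one coordinate, and $n=s$.

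Suppose $\ell=1$. Then $\Sigma$ is empty and $n\in\{s+1,s+3\}$. If $n=s+3$, then $G_0=h$ is odd and $F=\mathbf 1\{h\ge1\}$. Hence $G_+=FG$ everywhere outside $\mathcal B$. Eqs. B11 and B12 give
$$\Phi(A)\le1-(r-2)/r^3+2r^{-5}<1,$$
a contradiction. Therefore $n=s+1$.

### B.6 An approximate slab is a slab

The cases left by Apps. B.4 and B.5 share the following form. There is a set $S$ of $s$ coordinates with $\max_{k\in S}p_k=o(1)$. If $\gamma_0>0$, one further coordinate puts mass $1/\ell+o(1)$ on each of $\ell=1/\gamma_0$ symbols. All remaining coordinates together have $\sum\|\mu_k\|^2=o(1)$.

Let $U=\sum\langle\mu_k,\xi_{x_k}\rangle$, summed over these remaining coordinates. Under $\mathbb P$, it is a small sum with centered summands. All expectations in this subsection use $\mathbb P$.

Let $\mu'$ and $\xi'$ be the restrictions to coordinates outside $S$, and put
$$G'=2\langle\mu',\xi'\rangle-\|\mu'\|^2+1/q,\qquad\gamma'=\|\mu'\|^2+1/q=\gamma_0+o(1).$$
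Then $G=G'-\sum_{k\in S}\|\xi_{x_k}-\mu_k\|^2$. Also $G'=2U\pm\gamma_0+o(1)$ uniformly. The sign is independent of $U$ and is positive with probability at least $1/r$; take it to be positive when $\gamma_0=0$.

Since $G'+\gamma'=2(\langle\mu',\xi'\rangle+1/q)$, we have $\mathbb E(G'+\gamma')^2=4\gamma'/q$. The identity $4\gamma'z_+=(z+\gamma')^2-(|z|-\gamma')^2$ therefore gives
$$\mathbb EG'_+=\frac1q-\mathcal E,\qquad\mathcal E=\frac{\mathbb E(|G'|-\gamma')^2}{4\gamma'}.$$
Points with exactly $i$ nonzero symbols in $S$ have $G\le G'-1.9i$. Their mass is $q\binom siq^i\le qr^{2i}$, and $G'$ is independent of the coordinates in $S$. Thus $\Phi(A)\ge1$ implies
$$\mathcal E\le\sum_{i\ge1}r^{2i}\,\mathbb E(G'-1.9i)_+.\tag{B16}$$

Order the summands of $U$, and let $\alpha$ be the probability that some partial sum reaches $0.2$. At the first passage, that sum is at most $0.225$. Conditional on the history up to then, the remaining sum $U'$ satisfies $\mathbb P(U'\ge-0.1)\ge1/2$ by Chebyshev's inequality, and $\mathbb Er^{20U'}\le2$ by (B5).

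With probability at least $\alpha/(2r)$, we have $U\ge0.1$ and a positive sign. On that event, $G'-\gamma'\ge0.1$. Since $4\gamma'\le5$,
$$\mathcal E\ge\alpha/(1000r).$$

For $i\ge1$, we have $G'-1.9i\le2U-0.85i$. This is negative if there is no passage, and at most $2U'-0.4i$ if there is one. Using $z_+\le r^{10z}$ gives $\mathbb E(G'-1.9i)_+\le2\alpha r^{-4i}$. By (B16),
$$\frac{\alpha}{1000r}\le\mathcal E\le\frac{3\alpha}{r^2}.$$
For large $r$, this forces $\alpha=\mathcal E=0$.

Since $\alpha=0$, we have $G<0$ whenever a coordinate in $S$ is nonzero. Thus $A$ lies in the subcube $\{x_S=0\}$, and $G=G'$ there. Since $\mathcal E=0$, the function $G'$ takes only the values $\pm\gamma'$. A sum of independent variables with two nonconstant summands takes at least three values, so $G'$ depends on at most one coordinate. By (B2), $A$ is an $s$-slab. This contradiction proves Theorem 2. $\square$

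## C Constructions Beyond the Threshold

### C.1 One ball

Take $s=r$ and $n=r+3$ in (A2). Then $V=r^2+2r-2$, and for $r\ge3$,
$$\Phi(B)-1=\frac{(r-2)^2-r^2/V}{r^3}>0.\tag{C1}$$
This proves Theorem 3(a). $\square$

### C.2 A complete encoder

Take $s=r$ and ignore all but $r+3$ coordinates. By App. A.2, a partition has projection error $c(1-K^{-1}\sum_A\mathbb P(A)w(A))$. A moment readout on all functions of its cells approaches this error as $m\to\infty$. The staircase has $\Phi=1$ on every cell. It therefore suffices to find an $M$-cell partition with $\sum_A(\Phi(A)-1)>0$.

Choose a prime $p\in[r,2r]$. Classify the words supported on coordinates $2,\dots,d+3$ by the standard checksums $(\sum_kx_k,\sum_kkx_k)\bmod p$. Let $\mathcal C$ be a largest class. Distinct words in a class differ in at least three positions. The pigeonhole principle and the Singleton bound give
$$r^d/4\le|\mathcal C|\le r^d.$$

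Start with the $r^r$ subcubes whose first three coordinates are free. Remove the disjoint radius-one balls centered at $\mathcal C$, and make each ball a cell. Call the removed points *holes*. A subcube contains at most one center, and so at most $r^2+q$ holes. No cell becomes empty.

In a given subcube, let $u$ count all holes. Let $u_*$ count the holes that differ from their center in one of coordinates $4,\dots,d+3$. A center and its $q$ neighbors along coordinate $1$ contribute zero to $\sum\xi_{x_1}$, and every other hole has $x_1=0$. The sum of $\xi_{x_1}$ over the holes therefore has norm at least $u_*$. The sum over the whole subcube is zero, so the depleted cell $A$ satisfies
$$\Phi(A)\ge\frac{q(r^3-u)}{r^3}\Big(\frac1q+\frac{u_*^2}{(r^3-u)^2}\Big)\ge1-\frac u{r^3}+\frac{qu_*^2}{r^6}.$$

Across subcubes, $\sum u=|\mathcal C|V$ and $\sum u_*=|\mathcal C|dq$. At most $r^d$ subcubes have $u_*>0$, so Cauchy–Schwarz gives $\sum u_*^2\ge|\mathcal C|d^2q^2/4$. Adding (C1) for each ball yields
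$$\sum_A(\Phi(A)-1)\ge\frac{|\mathcal C|}{r^3}\Big(5-6r+\frac{d^2q^3}{4r^3}\Big)>0,$$
because $d^2\ge25r$ and $25(0.99)^3>24$.

This partition has $r^r+|\mathcal C|\le r^r+r^d$ cells. At most $r^d(1+(r-d)q)\le r^{d+2}$ subcubes contain holes. Each untouched subcube can be split into as many as $r$ slabs without changing $\sum_A(\Phi(A)-1)$. These splits reach every cell count up to $r^{r+1}-r^{d+3}$, which proves Theorem 3(b). $\square$

### C.3 Spheres of radius six

Let $n=\lfloor2.997r\rfloor$, $s_1=n-12$, and $z=q/r^2$. Let $\Lambda$ consist of the words with exactly six nonzero symbols among the first $n$ coordinates. The computation in (B9) gives
$$r^{s_1}\mathbb P(\Lambda)=\binom n6z^6\longrightarrow\frac{2.997^6}{720}>1,\qquad w(\Lambda)=s_1+\frac1q\Big(\frac{36}{nz}-12\Big)>s_1.$$

For $s\ge3r$ and $K\ge s+12$, fix $s-s_1$ further coordinates. For large $r$, the resulting set has more than $r^{K-s}$ points and $w>s$. A uniformly random subset of exactly $r^{K-s}$ points has the same expected centroid. By Jensen's inequality, some such subset has $w>s$, which violates Eq. 5. This proves Theorem 3(c). $\square$
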